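\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Convergence Proof for Switch Updating\\ in SPSA with Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The switch updating algorithm of Jia, Wei and Spall takes a simultaneous perturbation stochastic approximation (SPSA) step at feasible points and descends a violated constraint elsewhere. Their main theorem says that it converges almost surely. The original proof cites a third-order bias estimate and the Kushner--Clark theorem, although the mean field is discontinuous, and the available substitutes for that theorem rest on set-valued analysis. We give a short, complete proof whose tools are martingale convergence, the Arzel\`a--Ascoli theorem and differentiation of Lipschitz curves. It uses one derivative of the loss and no bound on the iterates. We also spell out the conventions that the original argument leaves implicit.
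\end{abstract}

\section{Introduction}

Simultaneous perturbation stochastic approximation (SPSA) \cite{spall} minimizes a loss function by estimating its gradient from two noisy measurements. Jia, Wei and Spall \cite{jws} combined it with the switching rule of Polyak \cite{polyak}. The resulting switch updating (SU) algorithm handles inequality constraints with neither projections nor penalties. Their main theorem \cite[Proposition~3.1]{jws}, which is the subject of this paper, asserts that the SU algorithm converges almost surely.

The problem to be solved is
\begin{equation}\label{problem}
\min\ L(\theta)\qquad\text{s.t.}\quad q_i(\theta)\le0,\quad i=1,\dots,m,
\end{equation}
where $L$ and the $q_i$ are differentiable functions on $\R^p$. The constraints are known, while the loss is observed through $y(\theta)=L(\theta)+\varepsilon(\theta)$. We write $\Theta$ for the feasible set, $\theta^*$ for the solution, and $g=\nabla L$.

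The proof in \cite{jws} takes the decay of the bias from \cite[Lemma~1]{spall}, which is a third-order Taylor estimate. It then bounds the noise and leaves the rest to the theorem of Kushner and Clark \cite[Theorem~2.3.1]{kc}. That theorem contains most of the work. It also requires a continuous mean field, whereas the mean field of the SU algorithm generally jumps at the boundary of $\Theta$.

Another route is the theory of stochastic approximation for differential inclusions. The closest result we know is that of Nguyen and Yin \cite[Theorem~2.1]{ny}, which extends the Kushner--Clark theorem to discontinuous fields when the iterates are bounded. Bena\"im, Hofbauer and Sorin \cite{bhs} reach such a conclusion through asymptotic pseudotrajectories, chain transitive sets and attractors. Majewski, Miasojedow and Moulines \cite[Theorem~3.2]{mmm} identify the limit curves of bounded iterates by weak $L^1$ convergence and convex combinations. Yaji and Bhatnagar \cite[Corollary~3.3]{yb} dispense with bounded iterates under a pointwise bound on the noise, using Lipschitz approximations of the set-valued field, Steiner selections and a concentration inequality. These works provide much information that is not needed for convergence to a single point.

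In this paper we prove the theorem directly. One identity controls both the bias and the noise. One compactness argument shows that the iterates follow a solution of the limiting equation until they leave a given ball. We apply it to large balls to see that $\theta^*$ is a cluster point, and to small balls to see that it is the limit.

The proof is a reduced form of the ODE method, and its ingredients have precedents. Taking limits of shifted paths and excluding excursions from a stable point are ideas of \cite{kc}. Working only along convergent subsequences is in the spirit of Chen \cite{chen}. The observation that limit curves consist of cluster points appears in \cite{bhs,mmm}, and identifying such curves by difference quotients is classical \cite{filippov}. Our contribution is an arrangement of these ideas that makes the general theory unnecessary.

Section~2 recalls the algorithm. Section~3 contains the assumptions and the entire proof. Section~4, on which the proof does not depend, justifies two points in our reading of the assumptions. Section~5 concludes.

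\section{SPSA-based Switch Updating Algorithm}

Let $a_k,c_k$ be deterministic gains, let $\Delta_k\in\R^p$ be random perturbations, and let $\Delta_k^{-1}$ be the vector with entries $1/\Delta_{kj}$. The SU algorithm generates points $\tilde\theta_0,\tilde\theta_1,\dots$. The feasible ones among them are denoted, in order, by $\hat\theta_0,\hat\theta_1,\dots$. There are two kinds of step.
\begin{itemize}
\item If $\tilde\theta_t=\hat\theta_k$ is feasible, then $\tilde\theta_{t+1}=\tilde\theta_t-\tilde a_t\hat g_k$, where $\tilde a_t=a_k$ and
\[
\hat g_k=\frac{y(\hat\theta_k+c_k\Delta_k)-y(\hat\theta_k-c_k\Delta_k)}{2c_k}\,\Delta_k^{-1}.
\]
\item If $\tilde\theta_t$ is infeasible, then $\tilde\theta_{t+1}=\tilde\theta_t-\tilde a_t\nabla q_i(\tilde\theta_t)$, where $q_i$ is the first violated constraint.
\end{itemize}
For the $l$th constraint step after SPSA step $k$, the gain suggested in \cite{jws} is $a_k[(k+l+1)/(k+2l+1)]^\beta$ with $\beta\ge0$, which is at most $a_k$. We allow any positive gains that tend to zero as $k\to\infty$, uniformly in $l$.

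\section{Convergence Analysis}

Define the mean field by
\[
h(\theta)=\begin{cases}
g(\theta),&\theta\in\Theta,\\
\nabla q_i(\theta),& q_1(\theta),\dots,q_{i-1}(\theta)\le0<q_i(\theta).
\end{cases}
\]
Let $\Im_k$ be the $\sigma$-field generated by all iterates up to $\hat\theta_k$ and by $\Delta_0,\dots,\Delta_{k-1}$, so that $\hat g_k$ is $\Im_{k+1}$-measurable. If step $t$ is SPSA step $k$, put
\[
b_t=\E[\hat g_k\mid\Im_k]-g(\hat\theta_k),\qquad e_t=\hat g_k-\E[\hat g_k\mid\Im_k].
\]
At constraint steps put $b_t=e_t=0$. Then
\begin{equation}\label{rec}
\tilde\theta_{t+1}=\tilde\theta_t-\tilde a_t\big(h(\tilde\theta_t)+b_t+e_t\big).
\end{equation}
Let $\varepsilon_k^\pm$ be the two measurement errors in $\hat g_k$, and set $\xi_k=\frac12(\varepsilon_k^+-\varepsilon_k^-)\Delta_k^{-1}$. We write $B(x,r)$ for an open ball. The assumptions of \cite{jws} are as follows.

\begin{assumption}\label{A}
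The gains $a_k,c_k$ are positive and tend to zero, $\sum a_k=\infty$, and $\sum a_k^2/c_k^2<\infty$. Every run of constraint steps is finite.
\end{assumption}

\begin{assumption}\label{B}
The $\Delta_{kj}$ are i.i.d., symmetric and bounded. For some $\delta>0$, the absolute moments of order $2+\delta$ of $1/\Delta_{kj}$, $\varepsilon_k^\pm$ and $L(\hat\theta_k\pm c_k\Delta_k)$ are bounded uniformly in $k$.
\end{assumption}

\begin{assumption}\label{C}
Each $\|\tilde\theta_t\|$ is almost surely finite.
\end{assumption}

\begin{assumption}\label{D}
The point $\theta^*$ is asymptotically stable for $dx/ds=-h(x)$.
\end{assumption}

\begin{assumption}\label{E}
Some compact subset $S$ of the domain of attraction $D(\theta^*)$ almost surely contains $\tilde\theta_t$ for infinitely many $t$.
\end{assumption}

The proof in \cite{jws} uses three further conditions without listing them. We take them as part of the setting.
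\begin{enumerate}
\item[(i)] \emph{$g$ is continuous and $h$ is bounded on bounded sets.} The two results cited in that proof require more, namely three derivatives of $L$ and continuity of $h$.
\item[(ii)] \emph{$\Delta_k$ is independent of $\Im_k$, and $\E[\xi_k\mid\Im_k]=0$.} These are the SPSA sampling rule and equation (3.10) of \cite{jws}.
\item[(iii)] \emph{$\sup_k\E\|\xi_k\|^2<\infty$.} Inequality (3.13) of \cite{jws} obtains such a bound by factoring an expectation. It follows from Assumption~\ref{B} for Bernoulli perturbations, for noise independent of $\Delta_k$, or for $\delta\ge2$. Section~\ref{example} shows that the theorem is false if it is simply omitted.
\end{enumerate}

The word ``solution'' also needs a meaning. The case $g(\theta^*)\ne0$ is expressly allowed in \cite{jws}, and then the constant curve $\theta^*$ is not a classical solution. As in \cite{ny}, we use solutions in the sense of Krasovskii. These are the locally absolutely continuous curves $x:[0,T)\to\R^p$, $T\le\infty$, such that for almost every $s$,
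\begin{equation}\label{sol}
-x'(s)\in\mathcal K(x(s)),\qquad \mathcal K(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\;h(B(x,r)).
\end{equation}
For continuous $h$ they are the classical solutions. Section~\ref{filippov} shows that Filippov's definition may be used instead.

Stability and attraction have their usual meanings. A point lies in $D(\theta^*)$ if every solution starting there is bounded and, when $T=\infty$, tends to $\theta^*$. Assumption~\ref{D} says that $D(\theta^*)$ is a neighborhood of $\theta^*$, and that solutions starting close enough to $\theta^*$ remain in any prescribed neighborhood of it.

We can now prove \cite[Proposition~3.1]{jws}. Assumption~\ref{C} is not used, whether it is read literally or as boundedness of the sequence. Nor is the moment bound on $L$.

\begin{proposition}\label{main}
Under Assumptions \ref{A}--\ref{E}, $\tilde\theta_t\to\theta^*$ almost surely. In fact, under Assumptions \ref{A}, \ref{B} and \ref{D}, almost every sample path with a cluster point in $D(\theta^*)$ converges to $\theta^*$.
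\end{proposition}

\begin{proof}
Assumption~\ref{E} provides a cluster point in $D(\theta^*)$, so it suffices to prove the second statement.

\medskip\noindent\textbf{Step 1: bias and noise.}
Fix a positive integer $R$, and let $\chi_t$ be the indicator of $\|\tilde\theta_t\|\le R$. We show that almost surely
\begin{equation}\label{err}
\chi_tb_t\to0\qquad\text{and}\qquad\sum_t\chi_t\tilde a_te_t\ \text{ converges}.
\end{equation}
The fundamental theorem of calculus gives
\[
\hat g_k=W_kG_k+\frac{\xi_k}{c_k},\qquad W_k=\Delta_k^{-1}\Delta_k^T,\qquad G_k=\frac12\int_{-1}^1g(\hat\theta_k+uc_k\Delta_k)\,du.
\]
The matrix $W_k$ has entries $\Delta_{kj}/\Delta_{ki}$. It is independent of $\Im_k$, and by Assumption~\ref{B} it has mean $I$ and a finite second moment that does not depend on $k$. On the event $\{\|\hat\theta_k\|\le R\}\in\Im_k$, uniform continuity of $g$ on compact sets bounds $\|G_k-g(\hat\theta_k)\|$ by a deterministic sequence tending to zero. On these events the bias, which equals $\E[W_k(G_k-g(\hat\theta_k))\mid\Im_k]$ by (ii), therefore tends to zero.

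The same identity and (iii) give $\E[\|\hat g_k\|^2;\ \|\hat\theta_k\|\le R]=O(c_k^{-2})$. Indexed by $k$, the series in \eqref{err} is thus a martingale whose increments have second moments $O(a_k^2/c_k^2)$. It is bounded in $L^2$, so it converges almost surely.

From now on fix a sample path on which \eqref{err} holds for every $R$. By Assumption~\ref{A} there are infinitely many SPSA steps, so $\tilde a_t\to0$ and $s_t:=\sum_{i<t}\tilde a_i\to\infty$. Define $X(s)=\tilde\theta_t$ for $s_t\le s<s_{t+1}$.

\medskip\noindent\textbf{Step 2: the path inside a ball.}
We prove the following claim.
\begin{quote}
\emph{Let $U$ be an open ball, and suppose that $t_n\to\infty$ and $\tilde\theta_{t_n}\to x_0\in U$. Then there is a Lipschitz solution $x:[0,T)\to U$ starting at $x_0$ such that a subsequence of $X_n:=X(s_{t_n}+\cdot)$ converges to $x$ uniformly on compact subsets of $[0,T)$. Either $T=\infty$, or $x$ ends at a point of $\partial U$.}
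\end{quote}
Choose $R$ with $U\subset B(0,R)$, and let $M$ bound $\|h\|$ on $U$. Let $T_n\le\infty$ be the first time at which $X_n\notin U$. The curves
\[
z_n(s)=\tilde\theta_{t_n}-\int_0^{\min(s,T_n)}h(X_n(u))\,du
\]
are $M$-Lipschitz. By Arzel\`a--Ascoli we may assume that they converge, locally uniformly on $[0,\infty)$, to an $M$-Lipschitz curve $x$. Let $T\le\infty$ be the first time at which $x\in\partial U$.

Given $s\le T_n$, take $t$ with $s_t\le s_{t_n}+s<s_{t+1}$. Then $\chi_i=1$ for $t_n\le i<t$, and summing \eqref{rec} gives
\[
\|X_n(s)-z_n(s)\|\le M\tilde a_t+s\sup_{i\ge t_n}\|\chi_ib_i\|+\Big\|\sum_{i=t_n}^{t-1}\chi_i\tilde a_ie_i\Big\|,
\]
where the first term accounts for the unfinished step. By \eqref{err}, $X_n(\min(s,T_n))\to x(s)$ locally uniformly. For $s<T$ the limit lies in $U$, which forces $T_n>s$ for large $n$. Hence $X_n\to x$ uniformly on compact subsets of $[0,T)$.

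Being Lipschitz, $x$ is differentiable at almost every $s<T$. Fix such an $s$ and $r>0$. If $u>0$ is small and then $n$ is large, $X_n$ maps $[s,s+u]$ into $B(x(s),r)$. The quotient $(z_n(s)-z_n(s+u))/u$ is then an average of values of $h$ on that ball. Letting $n\to\infty$ and then $u\to0$ gives $-x'(s)\in\overline{\operatorname{conv}}\,h(B(x(s),r))$. Since $r$ was arbitrary, \eqref{sol} holds and the claim is proved.

\medskip\noindent\textbf{Step 3: $\theta^*$ is a cluster point.}
Let $C$ be the closed set of cluster points of $(\tilde\theta_t)$, and let $x_0\in C\cap D(\theta^*)$. Every solution given by Step~2 lies in $C$, because $x(s)=\lim X_n(s)$. Apply Step~2 at $x_0$ with $U=B(x_0,1)$. If the solution ends on $\partial U$, its endpoint is in $C$, and we continue from there with $U=B(x_0,2)$, and so on. The pieces join into a solution starting at $x_0$. Every such solution is bounded, so some piece has $T=\infty$. The joined solution then tends to $\theta^*$, and hence $\theta^*\in C$.

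\medskip\noindent\textbf{Step 4: $\theta^*$ is the limit.}
Let $U=B(\theta^*,\eta)$ with $\eta>0$. By Assumption~\ref{D} there is a smaller open ball $V$ about $\theta^*$ such that $\overline V\subset D(\theta^*)$ and solutions starting in $\overline V$ stay in $B(\theta^*,\eta/2)$. By Step~3 the iterates visit $V$ infinitely often. Suppose that they also lie outside $U$ infinitely often. Taking the last visit to $V$ before each such time, we find $t_n\to\infty$ with $\tilde\theta_{t_n}\in V$ such that
\begin{equation}\label{escape}
\text{after step $t_n$, the iterates leave $U$ before they next visit $V$.}
\end{equation}
Pass to a subsequence along which $\tilde\theta_{t_n}$ converges in $\overline V$, and apply Step~2. The solution $x$ cannot reach $\partial U$, so $T=\infty$, and $x(s)\in V$ for some $s>0$. For large $n$ we then have $X_n([0,s])\subset U$, $X_n(s)\in V$ and $\tilde a_{t_n}<s$. Thus the iterates visit $V$ again before leaving $U$, contrary to \eqref{escape}. So $\tilde\theta_t\in U$ for all large $t$, and $\eta$ was arbitrary.
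\end{proof}

\begin{corollary}
Under Assumptions \ref{A}--\ref{E}, $\hat\theta_k\to\theta^*$ almost surely.
\end{corollary}
\begin{proof}
By Assumption~\ref{A}, $(\hat\theta_k)$ is an infinite subsequence of $(\tilde\theta_t)$.
\end{proof}

\section{Analysis of the Assumptions}

This section checks that the choice of \eqref{sol} and the presence of (iii) do not weaken the theorem.

\subsection{Filippov Solutions}\label{filippov}

Filippov's definition \cite{filippov} replaces $\mathcal K(x)$ in \eqref{sol} by its subset
\[
\mathcal F(x)=\bigcap_{r>0}\ \bigcap_{N\text{ null}}\overline{\operatorname{conv}}\;h(B(x,r)\setminus N).
\]
There may be fewer solutions, so Assumptions \ref{D} and \ref{E} appear weaker in this sense. For general fields, Borkar and Shah \cite{bs} pass to Filippov solutions by assuming absolutely continuous distributions. For the SU algorithm, the order of the constraints makes such an assumption unnecessary.

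\begin{proposition}
Let $L$ and the $q_i$ be continuously differentiable. If Assumptions \ref{D} and \ref{E} hold for Filippov solutions, then they hold for the solutions \eqref{sol}.
\end{proposition}

\begin{proof}
Let $P_i$ be the set on which $q_i$ is the first violated constraint, and let $h_i=\nabla q_i$. Put $P_{m+1}=\Theta$, $h_{m+1}=g$ and $J(x)=\{i:x\in\overline{P_i}\}$. By continuity, $\mathcal K(x)=\operatorname{conv}\{h_i(x):i\in J(x)\}$.

We first show that $\mathcal K=\mathcal F$ outside the closed set $Z=\{x:0\in\mathcal F(x)\}$. For $x\notin Z$, choose $v$ with $v^Tw>0$ for all $w\in\mathcal F(x)$. Let $i\in J(x)$, and assume inductively that $h_j(x)\in\mathcal F(x)$ for the indices $j<i$ in $J(x)$. On any small enough ball $V$ about $x$ we have $v^T\nabla q_j>0$ for these indices, and $V$ meets no $P_j$ with $j\notin J(x)$.

Take $z\in V\cap P_i$. For small $u>0$, the point $z-uv\in V$ satisfies $q_j<0$ for all $j<i$ in $J(x)$, and also $q_i>0$ if $i\le m$. These strict inequalities define a nonempty open subset of $V$. It meets no $P_j$ with $j<i$, so it lies in $P_i$. Thus $P_i$ has positive measure in every neighborhood of $x$, which gives $h_i(x)\in\mathcal F(x)$ and completes the induction.

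Now let $x(\cdot)$ satisfy \eqref{sol} and start in the Filippov domain of attraction. It is a Filippov solution until it first meets $Z$. If it does meet $Z$, freezing it there gives a Filippov solution on $[0,\infty)$, so the meeting point is $\theta^*$. Hence $x(\cdot)$ is a Filippov solution as long as it has not reached $\theta^*$. It cannot leave $\theta^*$ afterwards. Otherwise, restarting it just after its departure would give Filippov solutions that start arbitrarily near $\theta^*$ and reach a fixed positive distance from it. Stability and attraction therefore carry over.
\end{proof}

\subsection{A Quadratic Example}\label{example}

The following example satisfies Assumptions \ref{A}--\ref{E}, (i) and (ii), yet fails to converge to $\theta^*$. Take $p=m=1$, $L(\theta)=\theta^2/2$, $q_1(\theta)=\theta^2-9$ and $\tilde\theta_0=0$. Let $a_k=1/(k+1)$ and $c_k=a_k^{1/3}$. Let $\Delta_k$ be symmetric with $P(|\Delta_k|\le u)=u^3$ for $0\le u\le1$, and let $\sigma_k$ be independent fair signs. Write $I_k$ for the indicator of $\{|\Delta_k|\le c_k,\ |\hat\theta_k|\le1\}$, and set
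\[
\varepsilon_k^-=0,\qquad \varepsilon_k^+=2\sigma_kI_kc_k\Delta_k/a_k.
\]
The noise is conditionally centered, $\E|\varepsilon_k^+|^3\le8$, and $\E|\Delta_k|^{-5/2}=6$. The recursion is
\[
\hat\theta_{k+1}=(1-a_k)\hat\theta_k-\sigma_kI_k,
\]
so all iterates lie in $S=[-2,2]$ and the assumptions hold with $\delta=1/2$. The independent events $\{|\Delta_k|\le c_k\}$ have probabilities $a_k$, so almost surely infinitely many occur. If $\hat\theta_k$ tended to $\theta^*=0$, we would have $I_k=1$ infinitely often, which contradicts the recursion. Some condition such as (iii) is therefore needed in any proof.

\section{Conclusions}

We have proved the almost sure convergence of the SU algorithm without citing any result on stochastic approximation or differential inclusions. The proof is simpler than the earlier routes in three respects:

(a) One first-order identity replaces the third-order bias lemma and the moment estimates for the loss.

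(b) Difference quotients identify the limit curve, so the jumps of $h$ require no weak convergence or approximation of the field.

(c) One claim about a ball, used twice, replaces chain transitivity, uniform attraction and boundedness of the iterates.

The mean square rate and the proportion of loss measurements, which \cite{jws} treats in separate propositions, are not considered here.

\end{document}
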